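# Oscillating Weights in Quantization-Aware Training Form a Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training (QAT) with the straight-through estimator updates latent weights $x_t$ using the gradient at their rounding $y_t=Q(x_t)$. Some rounded weights never settle. Existing analyses bound the latent weights or treat low-dimensional and isotropic problems, so they do not determine which weights oscillate, or when training improves on rounding the checkpoint. We answer both questions for an arbitrary Hessian $H\succeq0$ and latent weight decay $\lambda\ge0$, in the limit of a fine, uniformly shifted grid. At small step sizes, the oscillating weights form a *determinantal point process* with kernel $K=H(H+\lambda I)^+$. Each weight therefore oscillates with probability equal to its ridge leverage score. When the gradient noise covariance is proportional to $H$, this law gives the exact loss of the last quantized iterate. Without decay, some step size beats rounding if and only if the curvature-weighted mean leverage score is below $1/2$. With tuned decay, QAT beats rounding if and only if $H$ is not diagonal.

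## 1 Introduction

The simplest way to quantize a trained network is to round each weight to the nearest grid point (RTN). QAT tries to do better by continuing to train. It evaluates gradients at the rounded weights and applies them to full-precision latent weights, a rule known as the straight-through estimator (STE) [2, 5].

The rounded weights do not converge. Nagel et al. [17] observe that some latent weights gather at rounding thresholds and cross them until training ends. They explain this for a single weight. The convergence theory of Li et al. [14] explicitly excludes the rounded weights because of the same phenomenon. This leaves two questions about the model that is actually deployed. *When weights interact, which of them oscillate? When is the result better than RTN?*

Our approach comes from Si and Yun's analysis of Sharpness-Aware Minimization [20]. That method also evaluates its gradient at a point that depends discontinuously on the iterate. Si and Yun read its update as descent on a nonsmooth *virtual loss*, whose kinks can trap the iterates. Their virtual loss is guaranteed to exist only in one dimension. We show that STE has one in every dimension once the Hessian serves as a preconditioner, and we compute the distribution of the kink that traps it.

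**Table 1.** Asymptotic excess loss $\mathcal E$, in units of the squared grid spacing $\Delta^2$. **C1** is smoothness and **C2** is Fisher noise (Section 2.3).

| Output | Conditions | $24\,\mathcal E$ | Reference |
|---|---|---|---|
| RTN | C1 | $\operatorname{tr}H$ | classical, e.g. [4] |
| STE, majority vote | C1, small steps | $\sum_iH_{ii}K_{ii}+\lambda\operatorname{tr}K(I-K)+\lambda\sum_iK_{ii}^2$ | Corollary 3.3 |
| STE, last iterate | C1, C2, small steps | $2\sum_iH_{ii}K_{ii}+\lambda\operatorname{tr}K(I-K)$ | Theorem 4.1 |
| STE, last iterate | C1, C2, larger steps, $\lambda=0$ | $\ge2\sum_iH_{ii}K_{ii}$ | Theorem 4.2 |

### 1.1 Summary of Our Contributions

- For any gradient noise covariance, including full-batch training, we identify the set of oscillating weights and prove that it is determinantal. The fractions of time these weights spend at their upper levels are independent and uniform.
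- Under Fisher noise, we compute the loss of the last iterate and obtain necessary and sufficient conditions for beating RTN. For plain STE, a matching lower bound shows that larger step sizes cannot help.

### 1.2 Related Works: Convergence Analysis of STE

Li et al. [14] bound the loss of averaged *latent* weights. For $\beta$-smooth convex losses, their error floor is $\sqrt d\,\Delta\beta$ times the diameter of the domain. We determine the loss of the *quantized* weights at order $\Delta^2$, with its constant.

Oscillations are analyzed in one dimension in [17] and illustrated on a coupled two-dimensional problem in [21]. Ichikawa et al. [9] derive high-dimensional STE dynamics for isotropic Gaussian inputs. There the Hessian is a multiple of the identity, whereas the gains we find come entirely from its off-diagonal entries. Li, Ma and Cui [15] explain the benefit of QAT through a bias of the gradient toward a low-loss basin.

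Two concurrent preprints [22, 23] also study the long-run behavior of STE. We have not compared their theorems with ours in detail, and we claim no priority for the qualitative picture of weights held at thresholds. To our knowledge, the determinantal law and the leverage-score formulas are new. Appendix A credits the tools we borrow.

### 1.3 Notation

We write $H^+$ for the pseudoinverse, $\mathcal H$ for the range of $H$, $\Pi$ for the orthogonal projector onto $\mathcal H$, and $k=\operatorname{rank}H$. For $S\subseteq[d]$, $I_S$ is the coordinate projector and $H_{SS}$ is the principal submatrix. Empty determinants equal $1$, and $\operatorname{sgn}0=1$. Weak convergence is denoted by $\Rightarrow$. Constants $c,C>0$ may change between lines and never depend on the step size or the grid spacing.

## 2 Straight-Through Training: Preliminaries and Intuitions

### 2.1 The Straight-Through Estimator

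Let $f(w)=\mathbb E\,\ell(w;\zeta)$ on $\mathbb R^d$, and let $w^*$ be a checkpoint. The map $Q$ rounds to the nearest point of the grid $w^*+\Delta(u+\mathbb Z^d)$, with ties rounded up. We call $u\in\mathbb R^d/\mathbb Z^d$ the *phase*. Every shift of $\Delta\mathbb Z^d$ has this form, and a uniformly random shift gives a uniform phase.

Starting from $x_0=w^*$ and $v_0=0$, with i.i.d. samples $\zeta_t$, STE iterates

$$
\begin{cases}
y_t=Q(x_t),\qquad G_t=\nabla\ell(y_t;\zeta_t)+\lambda(x_t-w^*),\\
v_{t+1}=\gamma v_t+(1-\gamma)G_t,\qquad x_{t+1}=x_t-\eta v_{t+1}.
\end{cases}
$$

The momentum $\gamma\in[0,1)$ and the decay $\lambda\ge0$ are fixed. Plain STE has $\lambda=0$. Ordinary weight decay $\lambda x_t$ corresponds to adding $\lambda\langle w^*,\cdot\rangle$ to $\ell$, so our statements about iterates also cover it when $w^*$ is stationary for the regularized loss.

### 2.2 The Fine-Grid Limit

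We measure weights in grid units:

$$X_t=(x_t-w^*)/\Delta,\qquad Y_t=(y_t-w^*)/\Delta=q(X_t),$$

where $q$ rounds to $u+\mathbb Z^d$. The *thresholds* of coordinate $i$ are $\Theta_i=u_i+\frac12+\mathbb Z$. We use the time $s=\eta t$ and write $X(s)=X_{\lfloor s/\eta\rfloor}$, and likewise $Y(s)$.

The *small-step limit* is any sequence with $\Delta\to0$ and $\eta/\Delta^2\to0$. For an output $y^{\rm out}$ produced at time $\tau$, define

$$
\mathcal E=\mathbb E_u\lim_{\tau\to\infty}\ \lim_{\Delta,\eta\to0}\ \frac{\mathbb E[f(y^{\rm out})-f(w^*)\mid u]}{\Delta^2},
$$

with $u$ uniform. We prove that these limits exist in each case considered.

### 2.3 Function Classes

**Assumption 2.1 (Smoothness, C1).** Every $\ell(\cdot;\zeta)$ has a $\beta$-Lipschitz gradient. The vector $\xi=\nabla\ell(w^*;\zeta)$ is bounded and has mean zero. The map $\nabla f$ is differentiable at $w^*$, and $H=\nabla^2f(w^*)$ is nonzero and positive semidefinite.

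**Assumption 2.2 (Fisher Noise, C2).** $\mathbb E\,\xi\xi^\top=\sigma^2H$ for some $\sigma>0$.

Assumption 2.1 holds throughout and does not require convexity. Assumption 2.2 is used only in Section 4. It is the information identity for well-specified likelihood models, and it also holds for least squares with independent, centered label noise.

Since $q(0)$ is uniform on the centered unit cube, $\mathcal E_{\rm RTN}=\operatorname{tr}H/24$.

### 2.4 STE as Preconditioned GD on Virtual Loss

To first order, the mean update direction is $Hq(x)+\lambda x$. Unless $H$ is diagonal, this is not a gradient, because its jump $He_i$ across a threshold is not normal to that threshold. It is, however, a *preconditioned* subgradient.

**Definition 2.3 (Virtual Loss).** Let

$$
J(x)=\max_{v\in u+\mathbb Z^d}\Big(\langle v,x\rangle-\tfrac12\|v\|^2\Big)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,u+\mathbb Z^d)^2 .
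$$

The virtual loss is $V(x)=J(x)+\frac\lambda2x^\top H^+x$ on $\mathcal H$.

The function $J(x)=\sum_iJ_i(x_i)$ is convex and coercive. Its subdifferential $\partial J_i(x_i)$ is $\{q_i(x_i)\}$ away from thresholds and $[x_i-\frac12,x_i+\frac12]$ at thresholds. On $\mathcal H$, the update direction is $H$ times a subgradient of $V$.

**Definition 2.4 (Equilibrium).** An equilibrium is a pair $(\hat x,\hat y)$ with

$$\hat x\in\mathcal H,\qquad \hat y\in\partial J(\hat x),\qquad H\hat y+\lambda\hat x=0 .$$

Its *pinned set* is $S=\{i:\hat x_i\in\Theta_i\}$, and its *residual* is $r=\hat y-\hat x$.

These are the optimality conditions for minimizing $V$, so an equilibrium exists. With $K=H(H+\lambda I)^+$, the two linear conditions are equivalent to

$$\hat x=-Kr,\qquad \hat y=(I-K)r. \tag{1}$$

We will use $H(I-K)=\lambda K$, and the fact that $K=\Pi$ when $\lambda=0$.

## 3 Convergence Analysis Under General Noise

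### 3.1 The Law of the Pinned Set

**Theorem 3.1.** *For every phase outside a null set, the equilibrium is unique, $r\in(-\frac12,\frac12)^d$, and $H_{SS}$ is invertible. If $u$ is uniform, then $r$ is uniform on this cube, $S$ is independent of $r$, and*

$$\mathbb P(\mathcal A\subseteq S)=\det K_{\mathcal A\mathcal A}\qquad\text{for all }\mathcal A\subseteq[d].$$

The proof is in Appendix B.2. Its idea is to solve for the phase in terms of the equilibrium. For fixed $S$, the phase is an affine function of $r$, and its Jacobian is the probability of $S$ under the determinantal point process [12] with kernel $K$. We call phases outside the null set *generic*.

Weight $i$ is pinned with probability $K_{ii}$, and the expected number of pinned weights is the effective dimension $\operatorname{tr}K$. Without decay, exactly $k$ weights are pinned. The pinning indicators of two different weights have covariance $-K_{ij}^2$.

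### 3.2 Pinned Weights Oscillate and the Others Freeze

**Theorem 3.2.** *Fix a generic phase. There is $\tau^*<\infty$ such that, for all $\tau^*\le\tau_1<\tau_2$, the following hold in the small-step limit.*

1. *With probability tending to one, throughout $[\tau_1,\tau_2]$ we have $Y_i=\hat y_i$ for $i\notin S$, and $Y_i\in\{\hat x_i\pm\frac12\}$ for $i\in S$.*
2. *For $i\in S$, $\sup_{[\tau_1,\tau_2]}|X_i-\hat x_i|\to0$ in probability.*
3. *For $i\in S$, the fraction of $[\tau_1,\tau_2]$ on which $Y_i=\hat x_i+\frac12$ tends to $\frac12+r_i$ in probability.*

*If $f$ is quadratic, the same holds for any fixed $\Delta$ as $\eta\to0$.*

See Appendix B.3 for the proof. Since $0<\frac12+r_i<1$, each pinned weight visits both levels in every window. Thus $S$ is exactly the set of oscillating weights. Taking $d=1$ and $\lambda=0$ recovers the example of [17].

The two theorems also describe the position of latent weight $i$ within its cell. It has an atom of mass $K_{ii}$ at the threshold and is otherwise uniform.

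### 3.3 The Loss After a Majority Vote

Nagel et al. [17] freeze oscillating weights at their more frequent level. We consider a one-shot version, which outputs for each weight its most frequent level during $[\tau/2,\tau]$.

**Corollary 3.3.** *In the small-step limit,*

$$
\mathcal E_{\rm vote}=\frac1{24}\Big(\sum_iH_{ii}K_{ii}+\lambda\operatorname{tr}K(I-K)+\lambda\sum_iK_{ii}^2\Big)\le\mathcal E_{\rm RTN}.
$$

The proof is in Appendix B.4. If $\lambda=0$ and $H$ has constant diagonal, then $\mathcal E_{\rm vote}=\frac kd\,\mathcal E_{\rm RTN}$.

## 4 Convergence Analysis Under Fisher Noise

The loss of the last iterate depends on how the oscillations of different weights are correlated. This section imposes Assumption 2.2, which determines these correlations.

### 4.1 Small Step Sizes

**Theorem 4.1.** *Fix a generic phase and $\tau>\tau^*$. In the small-step limit, $Y(\tau)$ converges in law to a vector with independent coordinates. Coordinate $i\notin S$ equals $\hat y_i$. Coordinate $i\in S$ equals $\hat x_i\pm\frac12$ with probability $\frac12\pm r_i$. Consequently,*

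$$
\mathcal E_{\rm last}(\lambda)=\frac1{24}\Big(2\sum_iH_{ii}K_{ii}+\lambda\operatorname{tr}K(I-K)\Big).
$$

The proof is in Appendix C.2. After magnification, the pinned coordinates follow a diffusion whose preconditioner and noise covariance are both proportional to $H_{SS}$. Its Gibbs law is a product because $J$ is separable.

### 4.2 Larger Step Sizes

Larger steps let the iterates leave the kink, and one might hope that they find better grid points. For plain STE this does not lower the average loss.

**Theorem 4.2.** *Let $\lambda=0$. Suppose $\Delta,\eta\to0$ and $\eta\sigma^2/(2\Delta^2)\to T\in(0,\infty]$. Then the last iterate satisfies*

$$\mathcal E\ge\frac1{12}\sum_iH_{ii}\Pi_{ii}=\mathcal E_{\rm last}(0),$$

*and $\mathcal E=\infty$ if $T=\infty$.*

Appendix C.3 gives the proof. We express the loss through the densities of the latent weights at their thresholds, and bound these densities below by log-concavity.

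### 4.3 When Does QAT Beat Rounding?

**Corollary 4.3.** *The following hold for the last iterate.*

1. *For $\lambda=0$, some step-size scaling $T\in[0,\infty]$ gives $\mathcal E<\mathcal E_{\rm RTN}$ if and only if*
$$\frac{\sum_iH_{ii}\Pi_{ii}}{\operatorname{tr}H}<\frac12 .$$
*If $H$ has constant diagonal, this reads $k<d/2$.*
2. *Some $\lambda\ge0$ gives $\mathcal E_{\rm last}(\lambda)<\mathcal E_{\rm RTN}$ if and only if $H$ is not diagonal.*
3. *If $H$ has constant diagonal $\bar\mu$ and eigenvalues $\mu_j$, then*
$$\frac1{24}\sum_j\min\{\mu_j,\bar\mu\}\le\inf_{\lambda\ge0}\mathcal E_{\rm last}(\lambda)\le\mathcal E_{\rm last}(\bar\mu)\le\frac18\sum_j\min\{\mu_j,\bar\mu\}.$$

The proof is in Appendix C.4. With a constant diagonal, plain STE needs more than twofold overparameterization to help. With tuned decay, its loss is that of RTN with the spectrum clipped at its mean, up to a factor of three.

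## 5 Conclusions

STE descends a convex virtual loss, and the kinks of that loss trap a determinantal set of weights. This determines which weights oscillate and when QAT improves on rounding.

Our results are asymptotic at fixed dimension. They concern weight quantization with constant step sizes on an unbounded uniform grid, and the loss formulas average over the phase. We prove optimality of small steps only for $\lambda=0$. Clipping, learned scales and decaying schedules are not covered.

## References

[1] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.

[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.

[3] J. Chee et al. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. COLT, 2025.

[4] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.

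[5] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. NeurIPS, 2015.

[6] T. Dockhorn et al. Demystifying and generalizing BinaryConnect. NeurIPS, 2021.

[7] G. Gautier, R. Bardenet, M. Valko. Zonotope hit-and-run for efficient sampling from projection DPPs. ICML, 2017.

[8] J. M. Harrison, R. J. Williams. Multidimensional reflected Brownian motions having exponential stationary distributions. Ann. Probab., 1987.

[9] Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.

[10] S. Jastrzębski et al. Three factors influencing minima in SGD. arXiv:1711.04623.

[11] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[12] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. Found. Trends Mach. Learn., 2012.

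[13] A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. Rend. Lincei Mat. Appl., 2015.

[14] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: A deeper understanding. NeurIPS, 2017.

[15] H. Li, J. Ma, Y. Cui. Understanding quantization-aware training: Gradients at quantized weights bias to the low-loss basin. arXiv:2606.09012.

[16] J. Ma, L. Xiao. Quantization through piecewise-affine regularization: Optimization and statistical guarantees. Preprint, 2025.

[17] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.

[18] C. Oguey, M. Duneau, A. Katz. A geometrical approach of quasiperiodic tilings. Comm. Math. Phys., 1988.

[19] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math., 1973.

[20] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.

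[21] N. Yang, T. M. Aamodt. Quantization-aware pre-training with constrained empirical weight distribution. arXiv:2609.32659.

[22] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[23] Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.

## Appendix A. More Details on the Related Works

**Convex structure.** Viewing the quantizer as a subgradient map underlies the dual-averaging interpretations of STE [1, 6]. The principle that $k$ linear constraints leave at most $k$ coordinates off the grid is classical in linear programming. It is used for explicit rounding and regularization methods in [3, 16].

**Tilings.** For $\lambda=0$, the change of variables in Theorem 3.1 is a form of the oblique tiling of [18]. A related tiling of zonotopes is used in [7] to sample projection determinantal processes by linear programming.

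**Stationary laws.** The cancellation between the Hessian and Fisher noise is familiar for unquantized SGD [10]. Product-form laws under a matching condition between drift and covariance appear for reflected Brownian motion in [8].

## Appendix B. Proofs for STE Under General Noise

### B.1 Important Lemmas

Write $\xi_j=\nabla\ell(w^*;\zeta_j)$ and $W(s)=-\frac\eta\Delta\sum_{j<\lfloor s/\eta\rfloor}\xi_j$.

**Lemma B.1.** *Suppose $\eta\to0$ and $\eta/\Delta^2$ stays bounded. Suppose also that either $\Delta\to0$, or $\Delta$ is fixed and $f$ is quadratic. Fix $\tau$ and let $D=\sup_{s\le\tau}(\|X(s)\|+\|Y(s)\|)$. Then $\mathbb ED^4$ stays bounded, and on $[0,\tau]$,*

$$X(s)=W(s)+R(s)-\int_0^s(HY+\lambda X). \tag{2}$$

*For each $D_0$, on the event $\{D\le D_0\}$ we have $R=R_1+R_2+R_3$, where*

- *$R_1$ is a martingale with increments of norm at most $C\eta$ per step;*
- *$R_2$ has increments of norm $o(\eta)$, uniformly over steps;*
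- *$\|R_3\|\le C\eta/\Delta$.*

*These bounds may depend on $D_0$. In particular, $\sup\|R\|\to0$ in probability.*

*Proof.* Let $\tilde X_t=-\frac\eta\Delta\sum_{j<t}G_j$. Induction gives

$$X_t-\tilde X_t=\frac{\eta\gamma}{\Delta(1-\gamma)}v_t,\qquad X_{t+1}=\gamma X_t+(1-\gamma)\tilde X_{t+1}.$$

Hence $\|X_t\|\le\max_{j\le t}\|\tilde X_j\|$. Smoothness and $\|Y_j-X_j\|\le\sqrt d/2$ give

$$\|G_j-\xi_j\|/\Delta\le(\beta+\lambda)(\|X_j\|+\sqrt d/2).$$

Gronwall's inequality yields $D\le C(1+\sup\|W\|)$. The $\xi_j$ are bounded, independent and centered, so Doob's inequality gives

$$\mathbb E\sup\|W\|^4\le C(\eta/\Delta^2)^2. \tag{3}$$

This bounds $\mathbb ED^4$.

Next write $G_j/\Delta=HY_j+\lambda X_j+\xi_j/\Delta+n_j+b_j$, where

$$n_j=\frac{\nabla\ell(y_j;\zeta_j)-\xi_j-\nabla f(y_j)}\Delta,\qquad b_j=\frac{\nabla f(y_j)}\Delta-HY_j .$$

The $n_j$ are martingale differences with $\|n_j\|\le2\beta\|Y_j\|$. The $b_j$ tend to zero uniformly for $\|Y_j\|\le D_0$, and vanish if $f$ is quadratic. With $t=\lfloor s/\eta\rfloor$, take

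$$R_1=-\eta\sum_{j<t}n_j1_{\{\|Y_j\|\le D_0\}},\qquad R_2=-\eta\sum_{j<t}b_j,$$

$$R_3=X_t-\tilde X_t+(s-\eta t)(HY_t+\lambda X_t).$$

The bound on $R_3$ follows from $\|v_t\|\le\max_{j<t}\|G_j\|\le C$. Finally, $\mathbb E\sup\|R_1\|^2\le C\eta$ and $\eta/\Delta\to0$. Letting $D_0\to\infty$ proves the last claim. ∎

The next lemma says that a kink absorbs a perturbed trajectory in finite time.

**Lemma B.2.** *Let $A\succ0$ and $Z(s)=Z(0)+M(s)-A\int_0^sg$ on $[0,L]$. Suppose that $\|M\|\le\delta$, $\|g\|\le C_1$ and $\langle Z,g\rangle\ge c_0\|Z\|$, where $c_0>0$. There is $C_0=C_0(A,c_0,C_1)$ such that $\|Z(s)\|\le C_0\delta$ whenever $s\ge C_0\|Z(0)\|$.*

*Proof.* Put $\bar Z=Z-M$ and $N^2=\bar Z^\top A^{-1}\bar Z$. Almost everywhere,

$$\tfrac12(N^2)'=-\langle\bar Z,g\rangle\le-c_0\|Z\|+C_1\delta\le-cN+C\delta .$$

Thus $N'\le-c/2$ whenever $N>2C\delta/c$. It follows that $N(s)\le\max\{N(0)-cs/2,\ 2C\delta/c\}$, which gives the claim. ∎

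### B.2 The Determinantal Law (Proof of Theorem 3.1)

**Step 1: solving for the phase.** Let $\mathcal C=(-\frac12,\frac12)^d$ and define

$$\phi_S(r)=(I_{S^c}-K)r+\tfrac12\mathbf 1_S \pmod{\mathbb Z^d}.$$

Any equilibrium has $r\in\bar{\mathcal C}$. It satisfies $u_i\equiv\hat x_i+\frac12$ for $i\in S$ and $u_i\equiv\hat y_i$ for $i\notin S$. By (1), this says $u=\phi_S(r)$.

Conversely, take any $S$ and any $r\in\mathcal C$. Set $u=\phi_S(r)$ and define $(\hat x,\hat y)$ by (1). For $i\in S$, $\hat x_i$ is a threshold and $\hat y_i=\hat x_i+r_i\in\partial J_i(\hat x_i)$. For $i\notin S$, $\hat y_i$ is a grid level at distance less than $\frac12$ from $\hat x_i$. So this pair is an equilibrium with pinned set $S$ and residual $r$.

**Step 2: the Jacobian.** Let $p_S=\det(I_SK+I_{S^c}(I-K))$. This matrix differs from $I_{S^c}-K$ only in the signs of some rows. For $\lambda>0$, it equals $(I_SH+\lambda I_{S^c})(H+\lambda I)^{-1}$, whose first factor is block triangular. Therefore

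$$p_S=\frac{\lambda^{d-|S|}\det H_{SS}}{\det(H+\lambda I)}\ge0 .$$

Letting $\lambda\downarrow0$ covers $\lambda=0$. In that case $p_S$ vanishes unless $|S|=k$, and then it is a positive multiple of $\det H_{SS}$.

In both cases $\phi_S$ has Jacobian $p_S$, and $p_S>0$ implies that $H_{SS}$ is invertible. If $\lambda=0$ and $p_S>0$, the map $z\mapsto z_S$ from $\mathcal H$ to $\mathbb R^S$ is onto, and hence bijective.

**Step 3: uniqueness.** Call $u$ generic if it lies outside the null set

$$\bigcup_S\phi_S(\partial\mathcal C)\ \cup\bigcup_{S:\,p_S=0}\phi_S(\bar{\mathcal C}).$$

For generic $u$, every equilibrium has $r\in\mathcal C$ and $p_S>0$. Fix one, and let $c_0=\min_i(\frac12-|r_i|)>0$. For all $x\in\mathbb R^d$ and $y\in\partial J(x)$,

$$\langle x-\hat x,\,y-\hat y\rangle\ge c_0\|(x-\hat x)_S\|. \tag{4}$$

Indeed, each coordinate contributes a nonnegative amount by monotonicity. If $i\in S$ and $x_i>\hat x_i$, then $y_i-\hat y_i\ge\frac12-r_i\ge c_0$. The case $x_i<\hat x_i$ is symmetric.

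Let $(x,y)$ be another equilibrium, and put $z=x-\hat x\in\mathcal H$. Then $H(y-\hat y)=-\lambda z$, so (4) gives

$$c_0\|z_S\|+\lambda z^\top H^+z\le0 .$$

This forces $z=0$, directly if $\lambda>0$ and by Step 2 if $\lambda=0$. Now $y-\hat y$ is supported on $S$ and annihilated by $H$. Since $H_{SS}$ is invertible, $y=\hat y$.

**Step 4: change of variables.** By Steps 1 and 3, every generic phase has exactly one preimage $(S,r)$. Hence, for each $S_0$ and each Borel set $B\subseteq\mathcal C$,

$$\mathbb P(S=S_0,\ r\in B)=\int\#\big(\phi_{S_0}^{-1}(u)\cap B\big)\,du=p_{S_0}\operatorname{vol}(B).$$

So $r$ is uniform and independent of $S$.

Finally, sum $p_S$ over $S\supseteq\mathcal A$, using linearity of the determinant in each row. The rows in $\mathcal A$ are rows of $K$. Every other row becomes a row of $K+(I-K)=I$. The sum is therefore $\det K_{\mathcal A\mathcal A}$. ∎

### B.3 Trapping at the Equilibrium (Proof of Theorem 3.2)

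Let $M=W+R$ and $\delta=\sup_{s\le\tau_2}\|M(s)\|$. By Lemma B.1 and (3), $\delta\to0$ in probability. We work on $\{D\le D_0,\ \delta\le1\}$ and let $D_0\to\infty$ at the end.

**Step 1: reaching a neighborhood of $\hat x$.** Projecting (2) onto $\mathcal H^\perp$ and applying Gronwall's inequality gives $\|(I-\Pi)X\|\le C\delta$. Thus $\bar X=\Pi(X-M)$ satisfies $\|X-\bar X\|\le C\delta$. It is absolutely continuous, starts at $0$, and obeys

$$\bar X'=-H(Y-\hat y)-\lambda\Pi(X-\hat x).$$

Put $N^2=(\bar X-\hat x)^\top H^+(\bar X-\hat x)$. By (4),

$$
\begin{aligned}
\tfrac12(N^2)'&=-\langle\bar X-\hat x,\,Y-\hat y\rangle-\lambda(\bar X-\hat x)^\top H^+(X-\hat x)\\
&\le-c_0\|(\bar X-\hat x)_S\|-\lambda N^2+C\delta\\
&\le-c\min\{N,N^2\}+C\delta .
\end{aligned}
$$

For $\lambda=0$, the last line uses the bijection from Step 2 of Appendix B.2. The constant $c$ does not depend on $D_0$ or $\tau_2$.

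Fix $\varepsilon\in(0,1)$. Once $\delta$ is small, $(N^2)'\le-c\varepsilon^2$ whenever $N\ge\varepsilon$. Taking $\varepsilon$ small gives a time $\tau_0$, independent of $D_0$ and $\tau_2$, such that

$$\|X-\hat x\|<c_0\quad\text{on }[\tau_0,\tau_2] \tag{5}$$

with probability tending to one. By the definition of $c_0$, (5) implies claim 1.

**Step 2: the pinned coordinates.** Assume $S\ne\emptyset$, and put

$$Z=(X-\hat x)_S,\qquad h=(Y-\hat y)_S,\qquad A=H_{SS}.$$

Under (5), $Y-\hat y$ is supported on $S$, and $h_i=\frac12\operatorname{sgn}Z_i-r_i$. Subtracting the equilibrium equation from (2) gives, for $\tau_0\le s_0\le s\le\tau_2$,

$$Z(s)=Z(s_0)+M_S(s)-M_S(s_0)-\int_{s_0}^s(Ah+\lambda Z). \tag{6}$$

Lemma B.2 applies with $g=h+\lambda A^{-1}Z$, and its constant $C_0$ does not depend on $D_0$ or $\tau_2$. Set $\tau^*=\tau_0+C_0c_0$. Then $\|Z\|\le2C_0\delta$ on $[\tau^*,\tau_2]$, which proves claim 2.

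Equation (6) now gives $A\int_{\tau_1}^{\tau_2}h\to0$. Since $A$ is invertible, the time average of $\frac12\operatorname{sgn}Z_i$ tends to $r_i$. This is claim 3. ∎

### B.4 The Majority Vote (Proof of Corollary 3.3)

The function $\Delta^{-2}(f(w^*+\Delta y)-f(w^*))$ converges locally uniformly to $\frac12y^\top Hy$, and its absolute value is at most $\frac\beta2\|y\|^2$. The moment bound in Lemma B.1 therefore turns convergence in law of a rescaled output into convergence of its expected loss. We use this again in Appendix C.

For almost every phase, no $r_i$ is zero. By Theorem 3.2, for $\tau\ge2\tau^*$ the rescaled vote converges to

$$(I-K)r+I_S\tilde r,\qquad \tilde r_i=\tfrac12\operatorname{sgn}r_i-r_i .$$

By Theorem 3.1, the pairs $(r_i,\tilde r_i)$ are centered, mutually independent, and independent of $S$. They satisfy $\mathbb Er_i^2=\mathbb E\tilde r_i^2=\frac1{12}$ and $\mathbb Er_i\tilde r_i=\frac1{24}$. Expanding the quadratic form, with $H(I-K)=\lambda K$ and $\mathbb P(i\in S)=K_{ii}$, gives

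$$2\mathcal E_{\rm vote}=\frac\lambda{12}\operatorname{tr}K(I-K)+\frac{2\lambda}{24}\sum_iK_{ii}^2+\frac1{12}\sum_iH_{ii}K_{ii}.$$

Since $\sum_iK_{ii}^2\le\operatorname{tr}K^2$, we get $24\mathcal E_{\rm vote}\le\sum_i(H_{ii}+\lambda)K_{ii}$. For $\lambda>0$, Jensen's inequality for $\mu\mapsto\mu/(\mu+\lambda)$ gives $K_{ii}\le H_{ii}/(H_{ii}+\lambda)$. For $\lambda=0$, we have $K_{ii}\le1$. In both cases the sum is at most $\operatorname{tr}H$. ∎

## Appendix C. Proofs for STE Under Fisher Noise

### C.1 Important Lemmas Regarding Subgradient Diffusions

The next two facts are standard, and we include proofs because our drift is discontinuous. Let $A\succeq0$. Let $\varphi$ be convex, with $\|g\|\le C(1+\|x\|)$ for all $g\in\partial\varphi(x)$. A bounded measurable path $X$ on $[0,L]$ is *driven by $M$* for $(\varphi,A)$ if

$$X(s)=M(s)-A\int_0^sg,\qquad g(s)\in\partial\varphi(X(s)).$$

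**Lemma C.1.** *Let $X,\tilde X$ be driven by $M,\tilde M$, and let $\delta=\sup\|M-\tilde M\|$. Then $\sup\|X-\tilde X\|\le\delta+C\sqrt\delta$, with $C$ uniform over bounded sets of driving paths.*

*Proof.* Gronwall's inequality bounds $g$ and $\tilde g$. Let $\Gamma(s)=\int_0^s(g-\tilde g)$, so that $A\Gamma=M-\tilde M-(X-\tilde X)$. By monotonicity,

$$\tfrac12(\Gamma^\top A\Gamma)'=\langle g-\tilde g,M-\tilde M\rangle-\langle g-\tilde g,X-\tilde X\rangle\le C\delta .$$

Hence $\|A\Gamma\|^2\le\|A\|\,\Gamma^\top A\Gamma\le C\delta$. ∎

**Lemma C.2.** *Let $\varphi$ also be coercive, let $T>0$, and let $B$ be a standard Brownian motion. For each $x\in\operatorname{range}A$, a unique process is driven by $x+\sqrt{2TA}\,B$. At positive times, its law is equivalent to Lebesgue measure on $\operatorname{range}A$. As time tends to infinity, this law converges weakly to the density proportional to $e^{-\varphi/T}$ on $\operatorname{range}A$, uniformly for $x$ in compact sets.*

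*Proof.* Substitute $x=A^{1/2}z$ on $\operatorname{range}A$, and let $\psi(z)=\varphi(A^{1/2}z)$. A measurable selection of $\partial\varphi$ turns the equation into

$$dz=-b(z)\,ds+\sqrt{2T}\,dB,\qquad b(z)\in\partial\psi(z).$$

For a measurable drift of linear growth, Girsanov's theorem gives a weak solution whose law on bounded intervals is equivalent to that of the driftless process [11, Proposition 5.3.6]. By Lemma C.1, the solution is unique and is a continuous function of its driving path. It is therefore Markov.

The Moreau envelope $\psi_\varepsilon$ has a Lipschitz gradient, so its Langevin diffusion $z_\varepsilon$ preserves the density proportional to $e^{-\psi_\varepsilon/T}$. Start $z_\varepsilon$ from that density. We have $\nabla\psi_\varepsilon(z)\in\partial\psi(z-\varepsilon\nabla\psi_\varepsilon(z))$, with linear growth uniformly in $\varepsilon$. Thus $z_\varepsilon-\varepsilon\nabla\psi_\varepsilon(z_\varepsilon)$ is driven, for $(\psi,I)$, by $z_\varepsilon(0)+\sqrt{2T}B+o(1)$. Letting $\varepsilon\to0$ in Lemma C.1 shows that $e^{-\psi/T}$ is invariant.

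Doob's theorem [13] states that a Markov kernel with an invariant probability and mutually equivalent transition probabilities converges to that probability in total variation from every starting point. This gives pointwise convergence. By monotonicity, two solutions $z,\tilde z$ with the same Brownian motion never move apart. Expectations of Lipschitz functions are thus equicontinuous in the starting point, which gives uniformity on compact sets. ∎

By Lemma C.1 and the continuous mapping theorem, if driving paths converge in law to such a Brownian path, then the driven paths converge in law as well.

### C.2 The Last Iterate (Proof of Theorem 4.1)

If $S$ is empty, the limit law follows from Theorem 3.2. Otherwise use $Z,h,A$ from Appendix B.3, and let $\theta=\eta\sigma^2/(2\Delta^2)\to0$. Both $\eta$ and $\eta/\Delta$ are $o(\theta)$.

By Lemma B.1, over a window of length $L\ge\theta$:

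- the increments of $W$ and $R_1$ have variances $O(\theta L)$ and $o(\theta L)$, respectively;
- the oscillation of $R_2+R_3$ is $o(L)$, uniformly over windows.

**Step 1: tightness of $Z/\theta$.** Let $\tau'\to\tau$ be deterministic times, and fix $m\ge1$. Put

$$s_j=\tau'-(2^j-1)m\theta,\qquad L_j=s_j-s_{j+1}=2^jm\theta .$$

Let $n$ be the largest index with $s_{n+1}\ge\tau^*$. Then $L_n\ge(\tau'-\tau^*)/4$. By Theorem 3.2, $\|Z(s_{n+1})\|\le L_n/C_0$ with probability tending to one.

By Doob's inequality and a union bound, outside an event of probability at most $\sum_jC\theta/L_j+o(1)\le C/m+o(1)$,

$$\sup_{s\in[s_{j+1},s_j]}\|M(s)-M(s_{j+1})\|\le\frac{L_j}{2C_0^2}\qquad\text{for all }j\le n .$$

Apply Lemma B.2 to (6) on each window. If $\|Z(s_{j+1})\|\le L_j/C_0$, then $\|Z(s_j)\|\le L_j/(2C_0)$, which is the hypothesis for the next window. Descending to $j=0$ gives

$$\limsup\ \mathbb P\big(\|Z(\tau')\|/\theta>m/(2C_0)\big)\le C/m. \tag{7}$$

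The constant does not depend on the sequence $\tau'$.

**Step 2: the local diffusion.** Fix $L\ge1$, and let $\tilde Z(s)=Z(\tau-\theta L+\theta s)/\theta$ for $s\in[0,L]$. Define

$$\varphi(z)=\sum_{i\in S}\big(\tfrac12|z_i|-r_iz_i\big).$$

This function is coercive, and $h\in\partial\varphi(\tilde Z)$ under (5). By (6), $\tilde Z$ is driven for $(\varphi,A)$ by $\tilde Z(0)$ plus the rescaled increments of $W_S+R_S-\lambda\int Z$.

The contribution of $R_S$ tends to zero by the window bounds above. The contribution of $\lambda\int Z$ is at most $\lambda L\sup\|Z\|\to0$. The rescaled $W_S$ is independent of $\tilde Z(0)$. It takes steps $-(2\Delta/\sigma^2)(\xi_j)_S$ at time intervals $2\Delta^2/\sigma^2$. By Assumption 2.2 and Donsker's theorem, it converges to $\sqrt{2A}\,B$.

Let $P_s$ be the semigroup of Lemma C.2 with $T=1$, and let $\pi\propto e^{-\varphi}$. By (7), we may pass to subsequences along which $\tilde Z(0)$ converges in law. For each bounded Lipschitz $F$, this gives

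$$\limsup\big|\mathbb EF(Z(\tau)/\theta)-\pi F\big|\le\sup_{\|z\|\le m/(2C_0)}|P_LF(z)-\pi F|+\frac{C\|F\|_\infty}m .$$

Let $L\to\infty$ and then $m\to\infty$. We obtain $Z(\tau)/\theta\Rightarrow\pi$.

**Step 3: the loss.** The law $\pi$ is a product of densities, and

$$\pi(z_i>0)=\frac{(\frac12-r_i)^{-1}}{(\frac12-r_i)^{-1}+(\frac12+r_i)^{-1}}=\tfrac12+r_i .$$

This proves the stated limit of $Y(\tau)$. That limit has mean $\hat y$, so its expected loss is

$$\tfrac12\hat y^\top H\hat y+\tfrac12\sum_{i\in S}H_{ii}\big(\tfrac14-r_i^2\big).$$

By Theorem 3.1 and (1), the two terms have phase averages $\frac\lambda{24}\operatorname{tr}K(I-K)$ and $\frac1{12}\sum_iH_{ii}K_{ii}$. ∎

### C.3 Lower Bound for Larger Step Sizes (Proof of Theorem 4.2)

**Case A: $T=\infty$.** Measure $X$ and $Y$ in units of $\sqrt\eta$ instead of $\Delta$, so that $\|Y-X\|=o(1)$. Lemma B.1 used rounding only through a bound on this difference, so it applies in the new units. Then $Y$ is driven for $(\frac12\|\cdot\|^2,H)$ by a path converging to $\sigma H^{1/2}B$. Hence $Y(\tau)$ converges to a Gaussian that is nondegenerate on $\mathcal H$. The excess loss divided by $\eta$ has a positive limit. Since $\eta/\Delta^2\to\infty$, we get $\mathcal E=\infty$.

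**Case B: $0<T<\infty$.**

*Step 1: the Gibbs law.* Fix a generic phase. The map $q$ is continuous at almost every point of $\mathcal H$. Indeed, if $\Pi_{ii}>0$, the thresholds of coordinate $i$ meet $\mathcal H$ in a null set. If $\Pi_{ii}=0$, then $x_i=0$ on $\mathcal H$ and $H_{ii}=0$. Invertibility of $H_{SS}$ gives $i\notin S$, so $0\notin\Theta_i$.

By (2) and Donsker's theorem, $X$ is driven for $(J,H)$ by a path converging to $\sqrt{2TH}\,B$. The limiting diffusion has fourth moments bounded uniformly in time. This follows from Itô's formula for $(x^\top H^+x)^2$ and the inequality $\langle x,q(x)\rangle\ge\frac12\|x\|^2-\frac d8$. Lemma C.2 therefore yields

$$\mathcal E=\tfrac12\,\mathbb E_u\,\mathbb E_\pi[q^\top Hq],\qquad \pi\propto e^{-J/T}\ \text{on }\mathcal H .$$

*Step 2: integration by parts.* Fix $i$ with $H_{ii}>0$, or equivalently $\Pi_{ii}>0$. The density $\pi_i$ of $x_i$ under $\pi$ is continuous and has Gaussian tails. Integrating by parts along $He_i\in\mathcal H$ gives, for smooth Lipschitz $a$,

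$$\mathbb E_\pi[a(x_i)(Hq)_i]=TH_{ii}\,\mathbb E_\pi a'(x_i).$$

Let $a$ run through mollifications of the staircase $q_i$, and sum over $i$. This gives

$$\mathbb E_\pi[q^\top Hq]=\sum_{i:\,H_{ii}>0}H_{ii}\sum_{\vartheta\in\Theta_i}T\pi_i(\vartheta). \tag{8}$$

*Step 3: the density at a threshold.* Let $\omega=\Pi e_i/\Pi_{ii}$ and $\mathcal H_i=\{y\in\mathcal H:y_i=0\}$. Then $\omega_i=1$, $\|\omega\|^2=1/\Pi_{ii}$ and $\omega\perp\mathcal H_i$. Writing $x=z\omega+y$, we find $\pi_i(z)\propto e^{-(J_i(z)+U(z))/T}$, where

$$U(z)=-T\log\int_{\mathcal H_i}\exp\Big(-\frac1T\sum_{j\ne i}J_j(z\omega_j+y_j)\Big)dy .$$

If $\mathcal H_i=\{0\}$, the integral means evaluation at $0$. Marginals of log-concave functions are log-concave [19], so $U$ is convex.

Put $m(z)=z+U'_+(z)$, using the right derivative. At a threshold $\vartheta$, convexity gives

$$(J_i+U)(\vartheta+z)-(J_i+U)(\vartheta)\ge m(\vartheta)z+\tfrac12|z| .$$

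If $|m(\vartheta)|<\frac12$, exponentiating and integrating gives $1/\pi_i(\vartheta)\le T/(\frac14-m(\vartheta)^2)$. In all cases, therefore,

$$T\pi_i(\vartheta)\ge\big(\tfrac14-m(\vartheta)^2\big)_+ . \tag{9}$$

*Step 4: averaging over the phase.* The second formula for $J$ in Definition 2.3 gives

$$U(z)=\frac{z^2}2\Big(\frac1{\Pi_{ii}}-1\Big)+\Phi(u-z\omega),$$

where

$$\Phi(v)=-T\log\int_{\mathcal H_i}\exp\Big(-\frac1{2T}\Big[\|y\|^2-\sum_{j\ne i}\operatorname{dist}(y_j-v_j,\mathbb Z)^2\Big]\Big)dy .$$

The function $\Phi$ is $\mathbb Z^d$-periodic and does not depend on $v_i$. Let $\chi(v)$ be the right derivative of $z\mapsto\Phi(v-z\omega)$ at $0$. It has the same two properties, and

$$m(z)=z/\Pi_{ii}+\chi(u-z\omega).$$

Since $m$ does not depend on $u_i$, averaging over $u_i$ turns the sum of the right side of (9) over $\Theta_i$ into an integral over $\mathbb R$. For each $z$, the point $u-z\omega$ is uniform on the torus. Tonelli's theorem now gives

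$$
\begin{aligned}
\mathbb E_u\sum_{\vartheta\in\Theta_i}T\pi_i(\vartheta)
&\ge\int_{\mathbb R}\mathbb E_u\Big(\tfrac14-\big(z/\Pi_{ii}+\chi(u)\big)^2\Big)_+dz\\
&=\Pi_{ii}\int_{-1/2}^{1/2}\big(\tfrac14-t^2\big)dt=\frac{\Pi_{ii}}6 .
\end{aligned}
$$

Substituting into (8) proves the theorem. ∎

### C.4 Comparison with Rounding (Proof of Corollary 4.3)

**Claim 1.** By Theorems 4.1 and 4.2, the smallest value of $\mathcal E$ over $T\in[0,\infty]$ is $\frac1{12}\sum_iH_{ii}\Pi_{ii}$. Compare this with $\operatorname{tr}H/24$. For a constant diagonal, use $\sum_i\Pi_{ii}=k$.

**Claim 2.** As $\lambda\to\infty$, we have $K=H/\lambda-H^2/\lambda^2+O(\lambda^{-3})$. Hence

$$24\,\mathcal E_{\rm last}(\lambda)=\operatorname{tr}H-\frac2\lambda\sum_{i\ne j}H_{ij}^2+O(\lambda^{-2}).$$

If $H$ is not diagonal, this is below $\operatorname{tr}H$ for large $\lambda$. If $H$ is diagonal, then for every $\lambda$,

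$$24\,\mathcal E_{\rm last}(\lambda)=\sum_iH_{ii}\big(2K_{ii}+(1-K_{ii})^2\big)=\sum_iH_{ii}(1+K_{ii}^2)>\operatorname{tr}H .$$

**Claim 3.** Let $\kappa_j\in[0,1]$ be the eigenvalue of $K$ corresponding to $\mu_j$. Then

$$24\,\mathcal E_{\rm last}(\lambda)=\sum_j\big(2\bar\mu\kappa_j+\mu_j(1-\kappa_j)^2\big).$$

Each summand is at least $(1+\kappa_j^2)\min\{\mu_j,\bar\mu\}$, which gives the lower bound. For $\lambda=\bar\mu$,

$$\bar\mu\kappa_j=\mu_j(1-\kappa_j)=\frac{\mu_j\bar\mu}{\mu_j+\bar\mu}\le\min\{\mu_j,\bar\mu\},$$

so each summand is at most $3\min\{\mu_j,\bar\mu\}$. ∎
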